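\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{A short proof, with a correction, of an LMI condition for discrete-time joint state and parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Srinivasarengan, Ragot, Aubrun and Maquin gave linear matrix inequalities (LMIs) for the design of a joint state and parameter observer for discrete-time polytopic systems. We prove their theorem by evaluating an average of these LMIs on a single vector. The LMIs, the output injection gains and the $\mathbb{L}_2$ bound are unchanged. As in the original proof, the true and the estimated weighting functions must have the convex sum property. One correction is needed. If $K_\theta$ is the matrix in the LMIs, the leakage gain of the parameter update must be $I+K_\theta$, which is the gain that the original error equation describes. With the printed gain $K_\theta$, the bound is false.
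\end{abstract}

\noindent\textbf{Keywords:} adaptive observer, Takagi-Sugeno model, linear matrix inequality, dissipation inequality.

\section{Introduction}

An adaptive observer reconstructs the state of a system together with some of its parameters. A systematic continuous-time design for nonlinear systems was given in \cite{cho}. In discrete time, \cite{ticlea} uses forgetting factors for linear time-varying systems, and \cite{ibrir} uses LMIs and persistent excitation for nonlinear systems with bounded states.

For polytopic models, such as those in Takagi-Sugeno (T-S) form, the difficulty is that the plant and the observer mix their submodels with different weights. In \cite{millerioux}, the resulting state error is bounded by an input-to-state stability argument. In \cite{ichalal}, the mismatch is rewritten as a model uncertainty. The authors of \cite{bezzaoucha} put the unknown parameters themselves in polytopic form by the sector nonlinearity (SNL) transformation, and obtain a joint observer in continuous time. A discrete-time version appeared in \cite{conf}.

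Our subject is Theorem~1 of \cite{source}, the main result of that paper, which develops this discrete-time design. Its proof starts from the bounded real lemma and quotes a further theorem to discard the cross terms between submodels. It then takes Schur complements, splits the uncertainty into four matrices, bounds each by a matrix form of Young's inequality, and takes Schur complements again. We know of no shorter proof in the literature. According to its abstract, the journal version \cite{journal} also uses the bounded real lemma. We have not examined its full text, so our equation references and corrections concern the preprint \cite{source} only.

In this paper, all of those steps are replaced by one substitution. On a suitable vector, the quadratic form of the averaged LMI equals the expression that must be shown to be negative, plus a nonnegative term. Averaging vertex LMIs and reading an LMI as a dissipation inequality are standard techniques \cite{boyd,willems}, and the treatment of the mismatch is that of \cite{ichalal,source}. Our contribution is the choice of the vector and the identity it gives.

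We also find that the observer printed in \cite{source} does not have the error dynamics analysed there. The two agree after the leakage gain is shifted by the identity matrix. The shift keeps the form of the observer, so the existence theorem holds under the original LMIs. We show by example that the theorem fails without the shift. It also fails without the convex sum property of the estimated weights, which \cite{source} uses as well.

Sec.~\ref{sec:prelim} fixes the notation and Sec.~\ref{sec:model} derives the error dynamics. The theorem is proved in Sec.~\ref{sec:main}. Sec.~\ref{sec:adaptive} applies the same proof to the constant-parameter design of \cite{source}, where it bounds the state error and the increments of the parameter estimate. Sec.~\ref{sec:example} contains the examples, and Sec.~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
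We write $|\cdot|$ for the Euclidean norm and $\col(\cdot)$ for vectors stacked in a column. A star in a symmetric matrix marks a block determined by symmetry. A vector $h\in\mathbb{R}^r$ has the \emph{convex sum property} if $h_i\ge0$ for all $i$ and $\sum_i h_i=1$.

\subsection{An elementary fact}
If $M_1,\dots,M_r$ are negative definite, there is an $\varepsilon>0$ with $M_i\le-\varepsilon I$ for all $i$. Hence, for every vector $\xi$ and every $h$ with the convex sum property,
\begin{equation}\label{eq:avg}
\xi^T\Big(\sum_{i=1}^r h_iM_i\Big)\xi\le-\varepsilon|\xi|^2 .
\end{equation}
No other preliminary result is needed.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{SNL form of the parameters}
Let the unknown parameter $\Theta_k\in\mathbb{R}^{n_\theta}$ lie in a known box $\prod_j[\theta_j^1,\theta_j^2]$. Each coordinate has the two membership functions
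\[
\frac{\theta_j^2-\theta_j}{\theta_j^2-\theta_j^1},\qquad
\frac{\theta_j-\theta_j^1}{\theta_j^2-\theta_j^1}.
\]
Choosing one for each coordinate and multiplying gives $r=2^{n_\theta}$ weighting functions $h_i(\Theta)$, which have the convex sum property on the box. A matrix that is affine in $\Theta$ is the average of its values at the vertices with these weights.

\subsection{Plant and observer}
With $h_{i,k}=h_i(\Theta_k)$, the plant is
\begin{equation}\label{eq:plant}
x_{k+1}=\sum_{i=1}^r h_{i,k}(A_ix_k+B_iu_k),\qquad y_k=Cx_k,
\end{equation}
where $x_k\in\mathbb{R}^{n_x}$, $u_k\in\mathbb{R}^{n_u}$ and $y_k\in\mathbb{R}^{n_y}$. With $\hat h_{i,k}=h_i(\hat\Theta_k)$, the observer has the form \cite[(21)]{source}:
\begin{equation}\label{eq:obs}
\begin{aligned}
\hat x_{k+1}&=\sum_{i=1}^r\hat h_{i,k}\big(A_i\hat x_k+B_iu_k+L_i(y_k-C\hat x_k)\big),\\
\hat\Theta_{k+1}&=\hat\Theta_k+\sum_{i=1}^r\hat h_{i,k}\big(K_{y,i}(y_k-C\hat x_k)-D\hat\Theta_k\big).
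\end{aligned}
\end{equation}
We call $D$ the leakage gain. In \cite{source}, the symbol $K_\theta$ denotes both this gain and a matrix in the LMIs. We reserve it for the latter.

\begin{assumption}\label{as}
For every $k$, the vectors $h_k=(h_{i,k})_i$ and $\hat h_k=(\hat h_{i,k})_i$ have the convex sum property.
\end{assumption}

This property is used in \cite[(22)--(27)]{source}, and it holds while $\hat\Theta_k$ stays in the box. It can be enforced for all trajectories by clipping the argument of $h_i$ to the box, leaving $\hat\Theta_k$ itself unchanged. We use nothing else about the weights.

\subsection{Error dynamics}
Put $e_{x,k}=x_k-\hat x_k$, $e_{\Theta,k}=\Theta_k-\hat\Theta_k$, $\Delta\Theta_k=\Theta_{k+1}-\Theta_k$ and $\delta_k=h_k-\hat h_k$. From \eqref{eq:plant} and \eqref{eq:obs},
\begin{align}
e_{x,k+1}&=\sum_i\hat h_{i,k}(A_i-L_iC)e_{x,k}+\sum_i\delta_{i,k}(A_ix_k+B_iu_k),\label{eq:ex}\\
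e_{\Theta,k+1}&=-\sum_i\hat h_{i,k}K_{y,i}Ce_{x,k}+(I-D)e_{\Theta,k}+D\Theta_k+\Delta\Theta_k.\label{eq:et}
\end{align}
In \cite[(32)]{source}, the coefficients of $e_{\Theta,k}$ and $\Theta_k$ are $-K_\theta$ and $I+K_\theta$. The error equation analysed there is therefore that of the observer with $D=I+K_\theta$. For this gain, \eqref{eq:ex} and \eqref{eq:et} read
\begin{equation}\label{eq:err}
e_{k+1}=\sum_i\hat h_{i,k}\Phi_ie_k+Ww_k+Gv_k,
\end{equation}
with the signals
\begin{gather*}
e_k=\col(e_{x,k},e_{\Theta,k}),\qquad w_k=\col(x_k,u_k,\Theta_k,\Delta\Theta_k),\\
v_k=\col(\delta_{1,k}x_k,\dots,\delta_{r,k}x_k,\ \delta_{1,k}u_k,\dots,\delta_{r,k}u_k)
\end{gather*}
and the matrices $\mathcal A=[A_1\ \cdots\ A_r]$, $\mathcal B=[B_1\ \cdots\ B_r]$,
\[
\Phi_i=\begin{bmatrix}A_i-L_iC&0\\-K_{y,i}C&-K_\theta\end{bmatrix},\quad
W=\begin{bmatrix}0&0&0&0\\0&0&I+K_\theta&I\end{bmatrix},\quad
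G=\begin{bmatrix}\mathcal A&\mathcal B\\0&0\end{bmatrix}.
\]

\section{Joint state and time-varying parameter estimation}\label{sec:main}

Theorem~1 of \cite{source} states that an observer exists. Its proof specifies the meaning: the error satisfies the dissipation inequality \cite[(37)]{source}, which gives decay and an $\mathbb{L}_2$ bound with respect to $w_k$. We include these conclusions in the statement.

\begin{theorem}[{\cite[Theorem 1]{source}}, with the leakage gain corrected]\label{thm:main}
Fix $K_\theta\in\mathbb{R}^{n_\theta\times n_\theta}$. Suppose that there are symmetric matrices $P=\diag(P_0,P_1)>0$ and $\Gamma_2=\diag(\Gamma_2^x,\Gamma_2^u,\Gamma_2^\theta,\Gamma_2^{\Delta\theta})>0$, matrices $R_i,F_i$ and scalars $\lambda_1,\dots,\lambda_4>0$ such that, for $i=1,\dots,r$,
\begin{equation}\label{eq:lmi}
M_i=\begin{bmatrix}
I-P&S_iW&S_i&0&S_iG&0\\
\ast&rZ-\Gamma_2&0&W^TP&0&0\\
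\ast&\ast&-P&0&0&0\\
\ast&\ast&\ast&-P&0&PG\\
\ast&\ast&\ast&\ast&-\Lambda_1&0\\
\ast&\ast&\ast&\ast&\ast&-\Lambda_2
\end{bmatrix}<0,
\end{equation}
where
\begin{gather*}
S_i=\begin{bmatrix}A_i^TP_0-C^TR_i^T&-C^TF_i^T\\0&-K_\theta^TP_1\end{bmatrix},\qquad
Z=\diag\big((\lambda_1+\lambda_2)I_{n_x},(\lambda_3+\lambda_4)I_{n_u},0,0\big),\\
\Lambda_1=\diag(\lambda_1I_{rn_x},\lambda_3I_{rn_u}),\qquad
\Lambda_2=\diag(\lambda_2I_{rn_x},\lambda_4I_{rn_u}).
\end{gather*}
Take the observer \eqref{eq:obs} with
\begin{equation}\label{eq:gains}
L_i=P_0^{-1}R_i,\qquad K_{y,i}=P_1^{-1}F_i,\qquad D=I+K_\theta,
\end{equation}
and put $V_k=e_k^TPe_k$. Then there is an $\varepsilon>0$ such that every trajectory satisfying Assumption~\ref{as} obeys
\begin{equation}\label{eq:diss}
V_{k+1}-V_k+|e_k|^2-w_k^T\Gamma_2w_k\le-\varepsilon\big(|e_k|^2+|w_k|^2\big).
\end{equation}
Consequently, for all $N\ge0$ and with $\rho=1-1/\lambda_{\max}(P)\in(0,1)$,
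\begin{align}
\sum_{k=0}^N|e_k|^2&\le V_0+\sum_{k=0}^Nw_k^T\Gamma_2w_k,\label{eq:l2}\\
|e_N|^2&\le\rho^NV_0+\sum_{k=0}^{N-1}\rho^{N-1-k}\,w_k^T\Gamma_2w_k.\label{eq:decay}
\end{align}
\end{theorem}

\begin{proof}
Fix $k$ and omit it from the signals. Write \eqref{eq:err} as $e_{k+1}=p+q$, where
\[
p=\sum_i\hat h_i\Phi_ie,\qquad q=Ww+Gv .
\]
By \eqref{eq:gains}, $S_i=\Phi_i^TP$, so $e^T\sum_i\hat h_iS_i=p^TP$. The definition of $v$ gives $v^T(\Lambda_1+\Lambda_2)v=|\delta|^2w^TZw$.

Evaluate the quadratic form of $M=\sum_i\hat h_iM_i$ at
\[
\xi=\col(e,\,w,\,p,\,q,\,v,\,v).
\]
The diagonal blocks contribute
\[
|e|^2-V_k-w^T\Gamma_2w-p^TPp-q^TPq+(r-|\delta|^2)\,w^TZw .
\]
The off-diagonal blocks of the first row and column contribute
\[
2p^TP(Ww+p+Gv)=2p^TPp+2p^TPq .
\]
The blocks $(2,4)$, $(4,6)$ and their transposes contribute
\[
2q^TP(Ww+Gv)=2q^TPq .
\]
In the sum of the three lines, the terms in $p$ and $q$ add up to $(p+q)^TP(p+q)=V_{k+1}$. Thus
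\begin{equation}\label{eq:id}
\xi^TM\xi=V_{k+1}-V_k+|e|^2-w^T\Gamma_2w+(r-|\delta|^2)\,w^TZw .
\end{equation}
The last term is nonnegative because each $|\delta_i|\le1$. The left side is at most $-\varepsilon(|e|^2+|w|^2)$ by \eqref{eq:avg}. This proves \eqref{eq:diss}.

Summing \eqref{eq:diss} gives \eqref{eq:l2}. The first diagonal block of \eqref{eq:lmi} gives $P>I$, so $0<\rho<1$ and $(1-\rho)V_k\le|e_k|^2\le V_k$. Hence \eqref{eq:diss} implies $V_{k+1}\le\rho V_k+w_k^T\Gamma_2w_k$, and iteration gives \eqref{eq:decay}.
\end{proof}

The identity \eqref{eq:id} also shows that the hypothesis can be weakened when $r>2$.

\begin{corollary}\label{cor}
Theorem~\ref{thm:main} remains true with $2Z$ in place of $rZ$ in \eqref{eq:lmi}.
\end{corollary}

\begin{proof}
The last term of \eqref{eq:id} becomes $(2-|\delta|^2)w^TZw$. It is still nonnegative, since $h^T\hat h\ge0$ gives $|\delta|^2\le|h|^2+|\hat h|^2\le2$.
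\end{proof}

\begin{remark}
The inequality \eqref{eq:lmi} is the LMI \cite[(29)--(30)]{source} with its blocks written as products. In the notation of that paper, $E_A^TE_A=rI$ and $E_B^TE_B=rI$, and multiplying out gives
\begin{gather*}
Q_{A,i}=S_iW,\qquad Q_B=W^TP,\qquad T_{22}=rZ-\Gamma_2,\qquad \Lambda=-\diag(\Lambda_1,\Lambda_2),\\
S_iG=\begin{bmatrix}P_{0,i}\mathcal A&P_{0,i}\mathcal B\\0&0\end{bmatrix},\qquad
PG=\begin{bmatrix}P_0\mathcal A&P_0\mathcal B\\0&0\end{bmatrix},
\end{gather*}
where $P_{0,i}=A_i^TP_0-C^TR_i^T$. The last two matrices are the nonzero parts of $T_{\mathcal{AB}}$. The block $(2,4)$ is printed as $Q_B^T$ in \cite[(29)]{source}, but the dimensions require $Q_B$, as in \cite[(46)]{source}.
\end{remark}

\begin{remark}
The correction does not change the family of observers. To design for a prescribed leakage gain $D$, one solves \eqref{eq:lmi} with $K_\theta=D-I$.
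\end{remark}

\begin{remark}\label{rem:ts}
The proof does not depend on how the weights are generated. It therefore covers nonlinear T-S models with $h_{i,k}=h_i(z_k,\Theta_k)$ and $\hat h_{i,k}=h_i(\hat z_k,\hat\Theta_k)$, where the premise variables $z_k$ may be unmeasured. Here $r$ is the total number of submodels. The plant must stay in the sector where its T-S form is exact, and Assumption~\ref{as} must hold.
\end{remark}

\section{Adaptive Observer Design}\label{sec:adaptive}

Theorem~2 of \cite{source} concerns the models of Remark~\ref{rem:ts} with constant $\Theta$, and the observer \eqref{eq:obs} with $D=0$. Its LMIs are $M_i^0<0$, where $M_i^0$ is obtained from $M_i$ by setting $K_\theta=0$ and deleting the rows and columns of $\Theta_k$ and $\Delta\Theta_k$. The error equation used there omits the term $e_{\Theta,k}$ of \eqref{eq:et}. It is, however, the correct equation for the increments of the parameter error, and this gives the following result.

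\begin{theorem}\label{thm:adaptive}
Suppose that $M_i^0<0$ for all $i$. Take the observer \eqref{eq:obs} with $L_i=P_0^{-1}R_i$, $K_{y,i}=P_1^{-1}F_i$ and $D=0$, and put $\hat\Theta_{-1}=\hat\Theta_0$. Every trajectory of \eqref{eq:plant}--\eqref{eq:obs} satisfying Assumption~\ref{as} obeys, for all $N\ge0$,
\[
\sum_{k=0}^N\big(|e_{x,k}|^2+|\hat\Theta_k-\hat\Theta_{k-1}|^2\big)
\le e_{x,0}^TP_0e_{x,0}+\sum_{k=0}^N\big(x_k^T\Gamma_2^xx_k+u_k^T\Gamma_2^uu_k\big).
\]
\end{theorem}

\begin{proof}
Let $\eta_k=\col(e_{x,k},\hat\Theta_{k-1}-\hat\Theta_k)$. By \eqref{eq:obs} and \eqref{eq:ex}, $\eta_{k+1}=\sum_i\hat h_{i,k}\Phi_i\eta_k+Gv_k$, with $K_\theta=0$ in $\Phi_i$. The matrix $M_i^0$ has the form \eqref{eq:lmi} with $W=0$ and with $Z$ and $\Gamma_2$ reduced to their first two blocks. The proof of \eqref{eq:l2} therefore applies with $\eta_k$ in place of $e_k$ and with $w_k=\col(x_k,u_k)$.
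\end{proof}

\begin{remark}
This is less than \cite{source} intends, namely an $\mathbb{L}_2$ bound on $e_{\Theta,k}$ itself in terms of the initial error, $x_k$ and $u_k$. That bound is false in general. If $x_0=\hat x_0=0$, $u_k\equiv0$ and $\hat\Theta_0\ne\Theta$, then $x_k=\hat x_k=0$ for all $k$, and $e_{\Theta,k}$ is a nonzero constant whatever $L_i$ and $K_{y,i}$ are. The plant of the next section admits this trajectory and satisfies $M_i^0<0$.
\end{remark}

\section{Numerical Example}\label{sec:example}

Consider the scalar plant
\[
x_{k+1}=\theta_ku_k,\qquad y_k=x_k,\qquad \theta_k\in[-1,1].
\]
Here $r=2$, $A_1=A_2=0$, $B_1=-1$, $B_2=1$ and $C=1$. Choose
\[
P=2I,\qquad R_i=F_i=0,\qquad \lambda_1=\dots=\lambda_4=9,\qquad \Gamma_2=\diag(37,37,9,9).
\]
For $K_\theta=0$ we have $S_i=0$. After a permutation of coordinates, $M_i$ is then block diagonal, with scalar blocks in $\{-1,-2,-9\}$ and the two blocks
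\[
\begin{bmatrix}-9&0&\pm2\\0&-9&2\\\pm2&2&-2\end{bmatrix},
\]
whose eigenvalues are $-1$, $-9$ and $-10$. So $M_i\le-I$, and the principal submatrix $M_i^0$ is negative definite too. Taking $|K_\theta|\le0.01$ changes only eight entries of $M_i$, each by less than $0.03$. Hence \eqref{eq:lmi} holds for all such $K_\theta$.

\paragraph{The leakage gain must be corrected.}
Let $u_k\equiv0$, $x_0=\hat x_0=0$, $\theta_0=\hat\theta_0=1$, and $\theta_k=0$ for $k\ge1$. Then $V_0=0$, $w_0=\col(0,0,1,-1)$ and $w_k=0$ for $k\ge1$, so the right side of \eqref{eq:l2} is $18$. The output error is always zero, so $\hat\theta_k=(1-D)^k$ for any $L_i$ and $K_{y,i}$.

Take $K_\theta=0.01$. With the printed gain $D=K_\theta$, the estimate stays in the box, but
\[
\sum_{k\ge0}|e_k|^2=\sum_{k\ge1}0.99^{2k}=\frac{9801}{199}>49>18 .
\]
With $D=1+K_\theta$, the sum is $1/9999$, in agreement with Theorem~\ref{thm:main}. For $K_\theta=-0.01$, the printed gain even makes the error diverge.

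\paragraph{Assumption~\ref{as} cannot be dropped.}
Let $\theta_k\equiv0$, $x_0=\hat x_0=0$, $\hat\theta_0=u_0=7$, and $u_k=0$ for $k\ge1$. Without clipping, the observer weights at time $0$ are $(-3,4)$, so $\hat x_1=49$ while $x_1=0$. Thus $|e_1|^2\ge49^2$, whereas the right side of \eqref{eq:l2} is $(2+37)\cdot49$.

\section{Concluding Remarks}\label{sec:end}

Under the convex sum property and with the leakage gain $I+K_\theta$, the main theorem of \cite{source} follows from the single identity \eqref{eq:id}. The identity also shows that the factor $r$ in the LMIs can be replaced by $2$. As in \cite{source}, the state, the input and the parameter are counted as perturbations, so the bounds do not assert convergence to a nonzero true parameter. It would be interesting to combine \eqref{eq:id} with a persistent excitation condition to study that question.

\end{document}
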